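\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Global Convergence of Autoconceptor Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoconceptor is a matrix $C$ which filters the state of a recurrent network and adapts to the filtered signal. Its averaged dynamics is $\dot C=(I-C)CQC'-\alpha^{-2}C$, where $Q$ is a correlation matrix. For constant $Q$, Jaeger found the fixed points and the eigenvalues of their Jacobians. Zero eigenvalues left even local stability undecided. This report proves that for every constant $Q$ and every $0<\alpha<\infty$, every solution converges to a conceptor, whatever the initial matrix. The error is $O(1/t)$, and this order is attained. If $4\alpha^{-2}$ is not an eigenvalue of $Q$, almost every solution converges exponentially to a stable conceptor. The proof rests on an explicit Lyapunov function. When $Q$ depends on $C$, the zero eigenvalues persist, and near a nondegenerate fixed point they correspond to a manifold of fixed points. The isolated attracting fixed points of intermediate rank that were conjectured for this case do not exist.
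\end{abstract}

\paragraph*{Notes on the Structure of this Report.}
Section 1 describes the results informally. Section 2 discusses earlier work and fixes notation. Section 3 states the results, of which Proposition \ref{pMain} is the main one, and gives examples. All propositions are proved in Section 4.

\section{Overview}

\paragraph*{Scientific context.}
Conceptors \cite{J14,J17} are positive semidefinite matrices with eigenvalues in $[0,1]$. Placed in the feedback loop of a recurrent network, they select one of several stored dynamical patterns. In a content-addressable memory, a short cue supplies a rough initial matrix, and the running network then refines it. Whether this refinement settles, and where, is the basic mathematical question about such a memory.

The central result on this question is Proposition 15 of \cite{J14}. It lists the Jacobian eigenvalues at a fixed point of rank $k$ in a network of $N$ neurons, with the correlation matrix $Q$ held constant. Of these, $k(N-k)$ are zero. Jaeger points out two gaps: the flow on the center manifold is unknown, and the dependence of $Q$ on $C$ is ignored. Completing the analysis is one of the open problems listed in his report.

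\paragraph*{Summary of contribution.}
For constant $Q$, I replace the linearization by a global theorem. Every solution converges to a single fixed point, with a sharp bound on the rate. The initial matrix need not be symmetric, small, invertible, or aligned with $Q$, and $Q$ may be singular. A fixed point is Lyapunov stable exactly when all its nonzero eigenvalues exceed $1/2$. Unless $Q$ has an eigenvalue at the threshold $4\alpha^{-2}$, almost every solution ends at such a point.

For $Q$ depending on $C$, I reduce the Jacobian to a block of size $k^2$, identify the center manifold when this block is stable, and give an optimal bound on the feedback strength that guarantees its stability.

\paragraph*{Two mechanisms.}
First, adaptation conserves the range of $C$. Within the range, each singular value either decays exponentially or stays away from zero, so the dynamics locks onto invertible matrices on a fixed subspace. This holds whatever the reservoir does. Second, on invertible matrices and for constant $Q$, a weighted distance from the identity plus a logarithmic determinant decreases along solutions. Its derivative is minus a sum of two squares. One square forces symmetry, and the other forces the fixed point equation.

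\section{Introduction}

\subsection{Motivation}

For signals whose statistics do not depend on $C$, the conceptor learning rule is gradient descent on a convex quadratic \cite[Proposition 2]{J14}. In an autoconceptor the signal has already passed through $C$. The averaged equation is then cubic even for constant $Q$. It can have continua of fixed points, and it does not preserve symmetry of $C$.

The closest earlier work is Section 3.14.4 of \cite{J14}. Besides the classification of fixed points and the Jacobian spectrum, it contains two observations on which I build. One is that $\|I-C\|^2$ is nonincreasing when $\alpha=\infty$. The other is a dimension count which indicates that, for constant $Q$ and under a strict interlacing condition, the center manifold consists of fixed points. Elsewhere Jaeger also remarks that vanishing singular values stay zero. For $Q$ depending on $C$, he proposes as a working hypothesis that the fixed points become isolated and slowly attract solutions along the center manifold.

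Autoconceptors were developed further as memories in \cite{J17} and used for adaptive control in \cite{PGFS}. De Jong \cite[Section 3.4.3]{dJ} discusses a diagonal variant, governed by scalar equations. I know of no earlier global convergence theorem for the matrix equation.

Results of the kind sought here exist for other learning rules. Yan, Helmke and Moore \cite{YHM} proved convergence of Oja's flow from every initial value. Lipshutz and Lipshutz \cite{LL} proved global stability of a Hebbian/anti-Hebbian network by an argument in two phases. Neither result covers the present equation.

Three of the techniques used below are standard. A factorization $\dot C=CG$ is the usual way to show that a matrix flow preserves rank \cite{HM}. Bounding the length of a trajectory by a gradient inequality is due to \L ojasiewicz \cite{Lo}, and for equations with decaying perturbations see \cite{HT}. Excluding a continuum of unstable limits by a countable cover follows \cite{PP}. The new ingredients are the subspace locking in Proposition \ref{pLock} and the identity in Proposition \ref{pLyap}.

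\subsection{Mathematical Preliminaries}

Matrices are real. I write $A'$ for the transpose, $\mathcal R(A)$ and $\mathcal N(A)$ for range and null space, $\|A\|$ for the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|A\|_2$ for the spectral norm. The aperture satisfies $0<\alpha<\infty$, and
\[ a=\alpha^{-2}. \]
The letter $c$ denotes positive constants which do not depend on time and may change from line to line. \emph{Stable} means stable in the sense of Lyapunov.

Two known facts about a fixed point $x_*$ of a $C^1$ vector field on $\mathbb R^n$ will be used.

\begin{description}
\item[Fact A] (\cite[Theorem 2.1 and Remark 2.2(a)]{PSZ}). Suppose that the fixed points near $x_*$ form a $C^1$ manifold whose tangent space at $x_*$ is the kernel of the Jacobian, that the eigenvalue $0$ is semisimple if present, and that all other eigenvalues have negative real part. Then $x_*$ is stable, and every solution starting near $x_*$ converges exponentially to a fixed point. The manifold is the unique local center manifold.

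\item[Fact B] (center-stable manifold theorem, \cite[Theorem III.7]{Shub}, applied to the time-one map). If the Jacobian has an eigenvalue with positive real part, then $x_*$ has a neighborhood such that the initial values whose solutions never leave it lie in a $C^1$ submanifold of positive codimension.
\end{description}

\section{Theory and Demonstrations}

\subsection{Basic Equations}

The online system analysed in \cite{J14} is
\begin{equation}\label{eOnline}
\begin{aligned}
z(n+1)&=C(n)\,r(n+1),\qquad r(n+1)=\tanh(Wz(n)),\\
C(n+1)&=C(n)+\lambda\big((I-C(n))\,z(n+1)z(n+1)'-aC(n)\big).
\end{aligned}
\end{equation}
Replacing $rr'$ by its average $Q$ and passing to continuous time gives
\begin{equation}\label{eODE}
\dot C=F_Q(C):=(I-C)\,CQC'-aC,\qquad C\in\mathbb R^{N\times N}.
\end{equation}
As in \cite{J14}, this equation is the object of study. The matrix $Q$ is always symmetric positive semidefinite. I call the equation \emph{frozen} if $Q$ is constant and \emph{coupled} if $Q=Q(C)$. Statements about a time-dependent $Q(t)$ apply to both.

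If $U$ is an $N\times k$ matrix with orthonormal columns and $A$ is any $k\times k$ matrix, then
\begin{equation}\label{eCompress}
F_Q(UAU')=U\,F_{U'QU}(A)\,U'.
\end{equation}
A fixed point satisfies $C=R(R+aI)^{-1}$ with $R=CQC'$, so it is symmetric with eigenvalues in $[0,1)$. With (\ref{eCompress}) this gives Jaeger's description of the fixed points:
\begin{equation}\label{eFix}
\begin{gathered}
C=USU',\qquad S=\diag(s_1,\dots,s_k),\qquad 0<s_i<1,\\
U'QU=a\,(S-S^2)^{-1}.
\end{gathered}
\end{equation}
Following him, I call a fixed point \emph{1/2-generic} if all $s_i>1/2$. This includes $C=0$.

\subsection{Conservation of the Range and Subspace Locking}\label{sLock}

Because $C$ commutes with $I-C$, equation (\ref{eODE}) factors as
\begin{equation}\label{eFactor}
\dot C=CG,\qquad G=(I-C)QC'-aI.
\end{equation}

\begin{proposition}\label{pLock}
Let $Q(t)$ be bounded and continuous on $[0,\infty)$, and let $C(0)$ be arbitrary.
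\begin{enumerate}
\item The solution of (\ref{eODE}) exists for all $t\ge0$ and is bounded, and $\mathcal R(C(t))=\mathcal R(C(0))$. For the online system (\ref{eOnline}), $\mathcal R(C(n+1))\subseteq\mathcal R(C(n))$.
\item There are $k\in\{0,\dots,N\}$, a constant $N\times k$ matrix $U$ with orthonormal columns, and $\delta>0$ such that $A(t)=U'C(t)U$ satisfies
\[ C(t)=UA(t)U'+O(e^{-at/2}), \]
and all singular values of $A(t)$ are at least $\delta$ for large $t$.
\end{enumerate}
\end{proposition}

See Section \ref{prLock} for the proof. The number $k$ can be smaller than the rank of $C(0)$, since directions can be lost in the limit.

\subsection{A Lyapunov Function}\label{sLyap}

For a positive semidefinite $k\times k$ matrix $K$ and an invertible $k\times k$ matrix $A$, define
\begin{align}
V(A)&=\tfrac12\tr\big((I-A)'K(I-A)\big)+a\log|\det A|,\label{eV}\\
D(A)&=\big\|K^{1/2}(A-A^2)K^{1/2}-aI\big\|^2+a\,\big\|(A-A')K^{1/2}\big\|^2.\label{eD}
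\end{align}

\begin{proposition}\label{pLyap}
For every invertible $A$,
\[ \langle\nabla V(A),F_K(A)\rangle=-D(A). \]
\end{proposition}

The computation is in Section \ref{prLyap}. The order of the factors in (\ref{eV}) matters. The usual reconstruction error is $\tr((I-A)K(I-A)')$, whereas $V$ contains the reconstruction error of the transpose $A'$. Also, $V$ tends to $-\infty$ at singular matrices, so it can be used only after Proposition \ref{pLock} has removed the decaying directions.

\subsection{Global Convergence}\label{sMain}

\begin{proposition}[Main result]\label{pMain}
Let $Q$ be positive semidefinite and let $C(0)$ be any real $N\times N$ matrix.
\begin{enumerate}
\item The solution of the frozen equation converges to a fixed point $C_\infty$, and
\[ \|C(t)-C_\infty\|=O(1/t). \]
If $1/2$ is not an eigenvalue of $C_\infty$, the convergence is exponential.
\item The same holds if $Q$ is replaced in (\ref{eODE}) by a continuous $Q(t)$ which converges exponentially to $Q$.
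\item If $Q(t)$ is continuous and converges to $Q$ at any speed, then every accumulation point of $C(t)$ as $t\to\infty$ is a zero of $F_Q$.
\end{enumerate}
\end{proposition}

Section \ref{prMain} contains the proof. The constants in the rates may depend on the solution. In particular, the frozen equation has no nonconstant periodic or recurrent solutions in any dimension. By claim 3, a solution of the coupled equation with continuous $Q(\cdot)$ approaches the set of fixed points whenever the reservoir correlations $Q(C(t))$ converge.

\paragraph*{Demonstration: the rate is sharp.}
For $N=1$ and $Q=4a$ the equation is $\dot x=-ax(2x-1)^2$. Every solution with $x(0)>1/2$ decreases to $1/2$. The derivative of $(x-1/2)^{-1}$ is $4ax\to2a$, so $x(t)-1/2\sim1/(2at)$.

\subsection{Reservoir Feedback and the Center Manifold}\label{sCoupled}

Let $C_*=USU'$ be a fixed point of rank $k$ of the coupled equation, written as in (\ref{eFix}) with $Q=Q(C_*)$. Assume that $Q(\cdot)$ is $C^1$ near $C_*$. Define two linear maps on $k\times k$ matrices:
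\begin{align}
H[\Delta]&=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}U'\,Q(C_*+\varepsilon U\Delta U')\,U,\nonumber\\
J[\Delta]_{ij}&=a\,\Delta_{ji}-\frac{a s_i}{1-s_j}\,\Delta_{ij}+s_i(1-s_i)s_j\,H[\Delta]_{ij}.\label{eJ}
\end{align}
The \emph{feedback gain} $L$ is the operator norm of $H$ with respect to the Frobenius norm.

\begin{proposition}\label{pCoupled}
In this situation the following hold.
\begin{enumerate}
\item The Jacobian of the coupled equation at $C_*$ has as its eigenvalues $k(N-k)$ copies of $0$, $N(N-k)$ copies of $-a$, and the $k^2$ eigenvalues of $J$.
\item If $J$ is invertible, the fixed points near $C_*$ form a $C^1$ manifold of dimension $k(N-k)$. They are parametrized by their ranges, which run through all $k$-dimensional subspaces near $\mathcal R(C_*)$.
\item If all eigenvalues of $J$ have negative real part, this manifold is the local center manifold, $C_*$ is stable, and every solution starting near $C_*$ converges exponentially to a fixed point.
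\item The hypothesis of claim 3 holds if $k\geq 1$, $s:=\min_i s_i>1/2$ and
\begin{equation}\label{eGain}
L<\frac{a\,(2s-1)}{s^2(1-s)^2}.
\end{equation}
For every $L$ greater than this bound there is a smooth $Q(\cdot)$ with gain $L$ and the same value at $C_*$ for which $C_*$ is unstable.
\item If $0<k<N$, then $C_*$ does not attract any neighborhood of itself, whatever $J$ is.
\end{enumerate}
\end{proposition}

This is proved in Section \ref{prCoupled}. For $H=0$, claim 1 reduces to Proposition 15 of \cite{J14}. The bound in (\ref{eGain}) equals $(2s-1)\alpha^2q^2$, where $q$ is the smallest eigenvalue of $U'Q(C_*)U$.

Claims 2, 3 and 5 refute the working hypothesis recalled in Section 2.1. That hypothesis rests on the fact that fixed points of a generic vector field are isolated. Here, however, the range of $C$ is conserved for every $Q(\cdot)$. A $k$-dimensional subspace has $k(N-k)$ degrees of freedom, which accounts for the zero eigenvalues. The clustering of conceptors seen in a long simulation in \cite{J14} therefore cannot come from point attractors of (\ref{eODE}) of intermediate rank. I have not investigated what causes it.

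\paragraph*{Demonstration: feedback can destabilize a 1/2-generic fixed point.}
Take one neuron with $W=2$ and a scalar conceptor $x\in(1/2,1)$. From a positive initial state, $r(n)$ converges to the positive root $r_x$ of $r=\tanh(2xr)$. Thus $Q(x)=r_x^2$, and (\ref{eODE}) becomes
\[ \dot x=x\,(p(x)-a),\qquad p(x)=x(1-x)\,r_x^2. \]
The function $p$ is smooth and positive on $(1/2,1)$ and tends to $0$ as $x\downarrow1/2$. Hence it has positive derivative at some $s>1/2$. For $a=p(s)$, this $s$ is an unstable fixed point.

\subsection{Stable and Typical Limits}\label{sTypical}

A short cue produces an initial matrix of low rank. I therefore state the result on typical limits within each of the linear spaces
\[ \mathcal L_{\mathcal S}=\{C:\mathcal R(C)\subseteq\mathcal S\}, \]
where $\mathcal S$ is a subspace of $\mathbb R^N$. These spaces are invariant by Proposition \ref{pLock}. The choice $\mathcal S=\mathbb R^N$ gives all matrices.

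\begin{proposition}\label{pTypical}
Consider the frozen equation.
\begin{enumerate}
\item A fixed point is stable if and only if it is 1/2-generic.
\item Let the columns of $B$ be an orthonormal basis of $\mathcal S$, and assume that $4a$ is not an eigenvalue of $B'QB$. Then for Lebesgue almost every $C(0)\in\mathcal L_{\mathcal S}$ the solution converges exponentially to a 1/2-generic fixed point.
\end{enumerate}
\end{proposition}

See Section \ref{prTypical} for the proof. The example in Section \ref{sMain} shows that the assumption on $4a$ cannot be omitted.

\subsection{Final Summary and Outlook}

For the frozen equation at finite aperture, the results above settle convergence, its worst-case order, the stability of every fixed point, and the type of the typical limit. For the coupled equation, subspace locking always holds, but convergence is proved only locally or under an assumption on $Q(C(t))$.

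Some assumption is needed. Let $g$ be any smooth vector field on $[0.6,0.9]^2$ with $|g_i|<a/2$. For a $2\times2$ matrix $C$ with diagonal $x$ in this square, let $Q(C)$ be diagonal with the positive entries $(ax_i+g_i(x))/(x_i^2(1-x_i))$. Diagonal matrices then evolve by $\dot x=g(x)$, which can have a limit cycle. I do not know which maps $Q(\cdot)$ come from reservoirs. Nor have I treated $\alpha=\infty$, or the error made in replacing (\ref{eOnline}) by (\ref{eODE}).

\section{Proofs}

\subsection{Proof of Proposition \ref{pLock} (Section \ref{sLock})}\label{prLock}

\emph{Claim 1.} Fix a unit vector $x$, and put $y=(I-C)'x$ and $R=CQC'$. Then $\dot y=-Ry+a(x-y)$. Since $R$ is positive semidefinite,
\[ \tfrac{d}{dt}\|y\|^2\le2a\,(\|y\|-\|y\|^2). \]
Hence $\|I-C(t)\|_2\le\max\{1,\|I-C(0)\|_2\}$, and the solution is global and bounded. By (\ref{eFactor}), $C(t)=C(0)\Phi(t)$, where $\dot\Phi=\Phi G$ and $\Phi(0)=I$. The matrix $\Phi(t)$ is invertible, so the range is constant. In (\ref{eOnline}), the identity $(I-C(n))z(n+1)=C(n)(I-C(n))r(n+1)$ shows that $C(n)$ is a left factor of $C(n+1)$.

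\emph{Claim 2.} Note that $G(t)$ is bounded. There are four steps.

\emph{Step 1: every accumulation point $\bar C$ has $\mathcal N(\bar C')=\mathcal N(\bar C)$.} Let $t_n\to\infty$, $C(t_n)\to\bar C$ and $\bar C'x=0$. The vector $w(t)=C(t)'x$ solves $\dot w=G'w$, and $w(t_n)\to0$. By Gronwall's inequality, $w\to0$ uniformly on $[t_n-T,t_n]$ for each fixed $T$. Moreover,
\[ \tfrac{d}{dt}\,Cx=-a\,Cx+(I-C)CQ\,w. \]
Variation of constants on $[t_n-T,t_n]$ gives $\|\bar Cx\|\le ce^{-aT}$ in the limit, with $c$ independent of $T$. So $\bar Cx=0$. The two null spaces have the same dimension and therefore coincide.

\emph{Step 2: there are $\delta>0$ and $t_0$ such that}
\begin{equation}\label{eSmall}
t\ge t_0,\quad\|v\|=1,\quad\|C(t)v\|\le2\delta\qquad\Longrightarrow\qquad v'G(t)v\le-a/2.
\end{equation}
Otherwise there are $t_n\to\infty$ and unit vectors $v_n$ with $C(t_n)v_n\to0$ and $v_n'G(t_n)v_n>-a/2$. Along a subsequence, $C(t_n)\to\bar C$ and $v_n\to v$, with $\bar Cv=0$. Step 1 gives $C(t_n)'v_n\to0$. By (\ref{eFactor}), $v_n'G(t_n)v_n\to-a$, a contradiction.

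\emph{Step 3: a gap in the singular values.} Put $M=CC'$, so that $\dot M=C(G+G')C'$. The eigenvalues $\mu_1\ge\dots\ge\mu_N$ of $M$ are Lipschitz functions of $t$. Where $\mu_i$ is differentiable, $\dot\mu_i=u'\dot Mu$ for some unit eigenvector $u$ belonging to $\mu_i$. Indeed, take $t_n\to t$ and unit eigenvectors $u_n\to u$ for $\mu_i(t_n)$, and divide
\[ (\mu_i(t_n)-\mu_i(t))\,u'u_n=u'(M(t_n)-M(t))u_n \]
by $t_n-t$.

If $\mu_i=0$, then $C'u=0$ and $\dot\mu_i=0$. Otherwise $v=C'u/\sqrt{\mu_i}$ is a unit vector with $\|Cv\|=\sqrt{\mu_i}$, and $\dot\mu_i=2\mu_i\,v'Gv$. By (\ref{eSmall}), for almost every $t\ge t_0$, the inequality $\mu_i\le4\delta^2$ implies $\dot\mu_i\le-a\mu_i$. So either $\mu_i\ge4\delta^2$ for all $t\ge t_0$, or $\mu_i=O(e^{-at})$. Let $k$ be the number of indices of the first kind.

\emph{Step 4: the dominant subspace converges.} For large $t$, the spectral projector $\Pi(t)$ of $M(t)$ for $\mu_1,\dots,\mu_k$ is $C^1$. Differentiate $\Pi^2=\Pi$ and $M\Pi=\Pi M$, and use an orthonormal eigenbasis of $M(t)$. The diagonal blocks of $\dot\Pi$ vanish, and
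\[ \dot\Pi_{ij}=\dot\Pi_{ji}=\frac{\dot M_{ij}}{\mu_i-\mu_j}\qquad(i\le k<j). \]
Here $|\dot M_{ij}|\le c\sqrt{\mu_j}=O(e^{-at/2})$. Hence $\Pi(t)=P+O(e^{-at/2})$ for an orthogonal projector $P=UU'$ of rank $k$. Since $(I-\Pi)C=O(e^{-at/2})$, also $(I-P)C=O(e^{-at/2})$. The equation
\[ \tfrac{d}{dt}\,C(I-P)=-a\,C(I-P)+(I-C)CQ\,\big((I-P)C\big)' \]
then gives $C(I-P)=O(e^{-at/2})$. Thus $C=PCP+O(e^{-at/2})$. The $k$ largest singular values of $C$ are at least $2\delta$, so those of $A=U'CU$ are eventually at least $\delta$.

\subsection{Proof of Proposition \ref{pLyap} (Section \ref{sLyap})}\label{prLyap}

Put $E=I-A$, which commutes with $A$. Then $F_K(A)=EAKA'-aA$ and
\begin{equation}\label{eGrad}
\nabla V(A)=-KE+a\,(A')^{-1}.
\end{equation}
Consequently
\begin{align*}
\langle\nabla V,F_K\rangle
&=-\tr(E'KEAKA')+a\tr(E'KA)+a\tr(EKA')-a^2k\\
&=-\|K^{1/2}EAK^{1/2}\|^2+a\tr\big(K(AE'+A'E)\big)-a^2k\\
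&=-\|K^{1/2}EAK^{1/2}-aI\|^2+a\tr\big(K(AE'+A'E-EA-A'E')\big).
\end{align*}
The last line uses $2\tr(KEA)=\tr(K(EA+A'E'))$. Finally,
\[ AE'+A'E-EA-A'E'=A^2+(A')^2-AA'-A'A=-(A-A')'(A-A'), \]
so the remaining trace term equals $-a\|(A-A')K^{1/2}\|^2$.

\subsection{Proof of Proposition \ref{pMain} (Section \ref{sMain})}\label{prMain}

Claim 1 is a special case of claim 2. I prove claim 3 first.

Take $k$, $U$ and $A(t)$ from Proposition \ref{pLock}. If $k=0$, then $C(t)\to0$ exponentially and all claims hold. Let $k\ge1$ and $K=U'QU$. For large $t$, the matrix $A(t)$ stays in a compact set $\mathcal A$ of invertible matrices, and by (\ref{eCompress})
\begin{equation}\label{eRed}
\dot A=F_K(A)+g(t),\qquad\|g(t)\|\le c\,\big(e^{-at/2}+\|Q(t)-Q\|\big).
\end{equation}
Write $v(t)=V(A(t))$ and $d(t)=D(A(t))$. Proposition \ref{pLyap} gives
\begin{equation}\label{eDiss}
\dot v=-d+O(\|g\|).
\end{equation}

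Let $\mathcal Z$ be the zero set of $D$. If $K$ is singular, $\mathcal Z$ is empty. Otherwise
\[ \mathcal Z=\{A:\ A=A',\ A-A^2=aK^{-1}\}. \]
This is a compact set of invertible matrices. The eigenvalues $s_i$ of a member of $\mathcal Z$ belong to a finite set, since $s_i-s_i^2$ is an eigenvalue of $aK^{-1}$. Moreover, $V=a\sum_i\big(\frac{1-s_i}{2s_i}+\log s_i\big)$ there. Thus $V(\mathcal Z)$ is finite, even when $\mathcal Z$ is not.

\emph{Claim 3.} The function $v$ is bounded for large $t$. Suppose that it does not converge, and choose $\ell\notin V(\mathcal Z)$ strictly between its lower and upper limits. On the compact set $\mathcal A\cap\{V=\ell\}$, the function $D$ has a positive minimum. Since $g\to0$, equation (\ref{eDiss}) shows that for large $t$, $v(t)=\ell$ implies $\dot v(t)<0$. So $v$ eventually cannot cross $\ell$ upwards, a contradiction. Hence $v(t)$ has a limit $v_\infty$.

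Now (\ref{eDiss}) gives $\int_t^{t+1}d\to0$. As $d$ is nonnegative and Lipschitz, $d(t)\to0$. All accumulation points of $A(t)$ therefore lie in $\mathcal Z$. In particular, $\mathcal Z$ is nonempty and $K$ is invertible. With $\Omega=A-A^2-aK^{-1}$, direct expansion gives
\begin{align*}
F_K(A)&=\Omega KA'-a(A-A'),\\
\nabla V(A)\,A'&=-K\Omega+K(I-A)(A-A').
\end{align*}
Since $\|\Omega\|+\|A-A'\|\le cD(A)^{1/2}$, on compact sets of invertible matrices
\begin{equation}\label{eAngle}
\|F_K(A)\|+\|\nabla V(A)\|\le c\,D(A)^{1/2}.
\end{equation}
So $F_K$ vanishes on $\mathcal Z$, and claim 3 follows from (\ref{eCompress}).

For claim 2, the distance to $\mathcal Z$ has to be controlled by $D$.

\begin{lemma}\label{lDist}
For $A\in\mathcal A$ with $D(A)$ sufficiently small, $\operatorname{dist}(A,\mathcal Z)\le cD(A)^{1/4}$. If $4a$ is not an eigenvalue of $K$, then $\operatorname{dist}(A,\mathcal Z)\le cD(A)^{1/2}$.
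\end{lemma}

\emph{Proof of Lemma.} Put $M=\frac14I-aK^{-1}$. Then $\mathcal Z$ consists of the matrices $\frac12I+X_*$ with $X_*$ symmetric and $X_*^2=M$. As $\mathcal Z$ is nonempty, $M$ is positive semidefinite. It is singular exactly when $4a$ is an eigenvalue of $K$.

Let $\varepsilon=D(A)^{1/2}$ and $X=\frac12(A+A'-I)$. Then $\|A-\frac12I-X\|\le c\varepsilon$ and $\|X^2-M\|\le c\varepsilon$. By Weyl's inequality, the eigenvalues $x_i$ of $X$ and $m_i$ of $M$ can be numbered so that $|x_i^2-m_i|\le c\varepsilon$. Keep the eigenvectors of $X$ and replace each $x_i$ by the nearer of $\pm\sqrt{m_i}$. The resulting matrix $X_1$ satisfies $\|X_1-X\|\le c\sqrt\varepsilon$, and $\|X_1-X\|\le c\varepsilon$ if $M$ is nonsingular. In both cases $M_1=X_1^2$ has the same eigenvalues as $M$, and $\|M_1-M\|\le c\varepsilon$.

It remains to rotate $M_1$ into $M$. Let $p_j$ be the Lagrange interpolation polynomials for the distinct eigenvalues of $M$. Then $p_j(M)$ and $p_j(M_1)$ are the spectral projectors of the two matrices. Put $T=\sum_jp_j(M)\,p_j(M_1)$. Then $T=I+O(\varepsilon)$ and $MT=TM_1$, so $T'T$ commutes with $M_1$. Hence $T_1=T(T'T)^{-1/2}$ is orthogonal, $T_1=I+O(\varepsilon)$, and $MT_1=T_1M_1$. The symmetric matrix $X_*=T_1X_1T_1'$ satisfies $X_*^2=M$ and $\|X_*-X_1\|\le c\varepsilon$. This proves the lemma.

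\emph{Claim 2.} Let $A_*(t)$ be a point of $\mathcal Z$ nearest to $A(t)$, at distance $\rho(t)\to0$. Since $V(\mathcal Z)$ is finite, $V(A_*(t))=v_\infty$ for large $t$. The segment from $A_*(t)$ to $A(t)$ eventually lies in a fixed compact set of invertible matrices, and $\nabla V(A_*)=0$ by (\ref{eAngle}). The trapezoidal rule for the derivative of $V$ along this segment gives
\[ |v-v_\infty|\le\tfrac12\|\nabla V(A)\|\,\rho+c\rho^3\le c\,(d^{1/2}\rho+\rho^3). \]
By Lemma \ref{lDist}, for large $t$,
\begin{equation}\label{eLoj}
|v-v_\infty|\le c\,d^{\,\theta},
\end{equation}
where $\theta=3/4$ if $4a$ is an eigenvalue of $K$, and $\theta=1$ otherwise.

By assumption, $\|g(t)\|\le ce^{-bt}$ for some $b>0$. Put
\[ w=(d+e^{-bt})^{1/2},\qquad h=v-v_\infty+c_0e^{-bt}. \]
For sufficiently large $c_0$, (\ref{eDiss}) gives $\dot h\le-w^2$. Since $h\to0$, it follows that $h>0$. For large $t$, (\ref{eRed}), (\ref{eAngle}) and (\ref{eLoj}) give
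\[ h\le c\,w^{2\theta},\qquad\|\dot A\|\le c\,w. \]
Thus $\dot h\le-h^{1/\theta}/c$. So $h=O(t^{-3})$ if $\theta=3/4$, and $h$ decays exponentially if $\theta=1$. With $\eta=1-1/(2\theta)$,
\[ -\tfrac{d}{dt}h^{\eta}\ge\eta\,h^{-1/(2\theta)}w^2\ge w/c. \]
Integration yields
\[ \int_t^\infty\|\dot A(\tau)\|\,d\tau\le c\,h(t)^\eta. \]
Therefore $A(t)$ converges to some $A_\infty\in\mathcal Z$. For $\theta=3/4$ we have $\eta=1/3$, and the error is $O(1/t)$. For $\theta=1$ it is exponentially small. Proposition \ref{pLock} transfers these rates to $C(t)\to C_\infty=UA_\infty U'$. Finally, $(A_\infty-\frac12I)^2=\frac14I-aK^{-1}$, so $4a$ is an eigenvalue of $K$ exactly when $1/2$ is an eigenvalue of $C_\infty$.

\subsection{Proof of Proposition \ref{pCoupled} (Section \ref{sCoupled})}\label{prCoupled}

Extend the columns of $U$ to an orthonormal basis, and split matrices into blocks of sizes $k$ and $N-k$. Then $C_*=\diag(S,0)$. Write $Q$ for $Q(C_*)$, so that $(S-S^2)Q_{11}=aI$, and put $F(C)=F_{Q(C)}(C)$.

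\emph{Claim 1.} The derivative of $F$ at $C_*$ in the direction of an $N\times N$ matrix $\Delta$ is
\[ \Xi=(\Delta-C_*\Delta-\Delta C_*)QC_*+(C_*-C_*^2)\big(Q\Delta'+dQ[\Delta]\,C_*\big)-a\Delta. \]
The term containing $dQ$ affects only the upper left block. The other blocks are
\begin{align*}
\Xi_{22}&=-a\Delta_{22},\\
\Xi_{21}&=\Delta_{21}(I-S)Q_{11}S+\Delta_{22}Q_{21}S-a\Delta_{21}=\Delta_{22}Q_{21}S,\\
\Xi_{12}&=-a\Delta_{12}+a(\Delta_{21})'+(S-S^2)Q_{12}(\Delta_{22})'.
\end{align*}
If only the block $\Delta_{11}$ is nonzero, then for $i,j\le k$ the $(i,j)$ entry of $\Xi$ is
\[ \frac{a(1-s_i-s_j)}{1-s_j}\,\Delta_{ij}+a\Delta_{ji}-a\Delta_{ij}+s_i(1-s_i)s_j\,H[\Delta_{11}]_{ij}, \]
which is (\ref{eJ}). In the order $22,21,12,11$ the Jacobian is thus block triangular, with diagonal blocks $-aI$, $0$, $-aI$, $J$. Counting dimensions gives the claim.

\emph{Claim 2.} For an $(N-k)\times k$ matrix $Y$ put
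\[ U_Y=\begin{pmatrix}I\\Y\end{pmatrix}(I+Y'Y)^{-1/2},\qquad\Psi(A,Y)=U_Y'\,F(U_YAU_Y')\,U_Y. \]
By (\ref{eCompress}), $U_YAU_Y'$ is a fixed point exactly when $\Psi(A,Y)=0$. We have $\Psi(S,0)=0$ and $\partial_A\Psi(S,0)=J$. The implicit function theorem gives a locally unique $C^1$ solution $A(Y)$. The fixed points $C(Y)=U_YA(Y)U_Y'$ satisfy $C(Y)_{21}C(Y)_{11}^{-1}=Y$. So they form an embedded manifold of dimension $k(N-k)$, and the range of $C(Y)$ is the graph of $Y$.

Conversely, let $C$ be a fixed point near $C_*$. By (\ref{eFix}) it is symmetric, and its nonzero eigenvalues are at least $a/\|Q(C)\|_2$. Its rank is therefore $k$. Hence $C=U_YAU_Y'$ with $Y=C_{21}C_{11}^{-1}$ near $0$ and $A=U_Y'CU_Y$ near $S$. Local uniqueness gives $C=C(Y)$.

\emph{Claim 3.} The tangent space of the manifold lies in the kernel of the Jacobian. Its dimension equals the algebraic multiplicity of $0$, by claim 1. So it is the whole kernel and $0$ is semisimple. Fact A applies.

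\emph{Claim 4.} Let $J_0$ be the map (\ref{eJ}) with $H=0$. It multiplies the diagonal entry $\Delta_{ii}$ by $a(1-2s_i)/(1-s_i)$, and acts on each pair $(\Delta_{ij},\Delta_{ji})$ with $i<j$ by
\begin{equation}\label{ePair}
-a\begin{pmatrix}s_i/(1-s_j)&-1\\-1&s_j/(1-s_i)\end{pmatrix}.
\end{equation}
This matrix has negative trace, and its determinant has the sign of $s_i+s_j-1$. Thus $J_0$ is self-adjoint. It is negative definite if all $s_i>1/2$, and negative semidefinite if all $s_i\ge1/2$.

Assume (\ref{eGain}), and suppose $J[\Delta]=\mu\Delta$ for a complex $\Delta\ne0$ with $\operatorname{Re}\mu\ge0$. The matrix $X=H[\Delta]$ satisfies $X_{ij}=X_{ji}$ and $\|X\|\le L\|\Delta\|$. Define
\[ \Gamma_{ij}=\frac{s_i(1-s_i)\,s_j(1-s_j)}{a\,(s_i+s_j-1)}\,X_{ij}. \]
Since $\Gamma_{ij}=\Gamma_{ji}$, we get $-J_0[\Gamma]_{ij}=s_i(1-s_i)s_jX_{ij}$. The eigenvalue equation therefore reads $(\mu-J_0)\Delta=-J_0\Gamma$. Each eigenvalue $-\nu$ of $J_0$ satisfies $|\nu/(\mu+\nu)|\le1$. Expanding in an orthonormal eigenbasis of $J_0$ gives
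\[ \|\Delta\|\le\|\Gamma\|\le\frac{s^2(1-s)^2}{a\,(2s-1)}\,L\,\|\Delta\|<\|\Delta\|, \]
a contradiction.

For optimality, let $s=s_i$, let $u$ be the $i$th column of $U$, and put $q=u'Qu$. Define
\[ \tilde Q(C)=T(C)\,Q\,T(C),\qquad T(C)=I+\frac{L}{2q}\,(u'Cu-s)\,uu'. \]
This map is smooth with positive semidefinite values, and $\tilde Q(C_*)=Q$. It has $H[\Delta]=L\Delta_{ii}\,e_ie_i'$, so its gain is $L$. The matrix $e_ie_i'$ is an eigenvector of $J$ with eigenvalue $a(1-2s)/(1-s)+s^2(1-s)L$. This is positive when $L$ exceeds the bound in (\ref{eGain}).

\emph{Claim 5.} Choose an orthogonal $T$ arbitrarily close to $I$ with $\mathcal S:=T\mathcal R(C_*)\ne\mathcal R(C_*)$. By conservation of the range, the solution starting at $TC_*T'$ remains in the closed set $\mathcal L_{\mathcal S}$. This set does not contain $C_*$.

\subsection{Proof of Proposition \ref{pTypical} (Section \ref{sTypical})}\label{prTypical}

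\emph{Claim 1.} A 1/2-generic fixed point is stable by Proposition \ref{pCoupled} with $H=0$. Suppose instead that a fixed point $C_*$ has some $s_i\le1/2$, and let $u_i$ be the corresponding column of $U$. By (\ref{eCompress}) and (\ref{eFix}), the line of matrices $C_*+(x-s_i)u_iu_i'$ is invariant, and on it
\begin{equation}\label{eLine}
\dot x=ax\left(\frac{x(1-x)}{s_i(1-s_i)}-1\right).
\end{equation}
Every solution with $0<x(0)<s_i$ tends to $0$. So $C_*$ is unstable.

\emph{Claim 2.} All neighborhoods and null sets are taken in $\mathcal L_{\mathcal S}$. By Proposition \ref{pMain}, it suffices to show that almost no solution converges to a fixed point in one of two classes:
\[ \text{(I)}\quad\min_is_i<1/2,\qquad\qquad\text{(II)}\quad\min_is_i=1/2. \]
I show that each such fixed point $C_*$ has a neighborhood with the following property: the initial values whose solutions stay in it and converge to a fixed point of the same class form a null set. This is enough. Countably many of these neighborhoods cover each class, so every exceptional solution lies in one of countably many null sets at some integer time $n$. The time-$n$ maps are local diffeomorphisms, and their preimages of null sets are null.

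\emph{Class (I).} The line in (\ref{eLine}) lies in $\mathcal L_{\mathcal S}$ and supplies the positive eigenvalue $a(1-2s_i)/(1-s_i)$. Fact B applies.

\emph{Class (II).} Let $m=\dim\mathcal S$. By (\ref{eFix}), $4a$ is an eigenvalue of $U'QU$, so the assumption forces $0<k<m$. Use an orthonormal basis whose first $k$ vectors are the columns of $U$ and whose first $m$ vectors span $\mathcal S$. We may take these $m$ vectors as the columns of $B$.

Identify $C\in\mathcal L_{\mathcal S}$ with its first $m$ rows. Split the rows into groups of sizes $k$ and $m-k$, and the columns into groups of sizes $k$ and $N-k$. Near $C_*$, smooth coordinates are given by $\xi=(C_{11},C_{12},Y,Z)$, where
\[ Y=C_{21}C_{11}^{-1},\qquad Z=C_{22}-YC_{12}. \]
Differentiating $(-Y\ \ I)\,C=(0\ \ Z)$ and using (\ref{eFactor}) gives
\begin{equation}\label{eYZ}
\dot Y=Z\,\Theta(\xi),\qquad\dot Z=Z\,\Lambda(\xi),
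\end{equation}
with $\Theta=G_{21}C_{11}^{-1}$ and $\Lambda=G_{22}-G_{21}C_{11}^{-1}C_{12}$. At $C_*$ we have $\Lambda=-aI$.

By claim 1 of Proposition \ref{pCoupled} and the remarks after (\ref{ePair}), all eigenvalues of the Jacobian at $C_*$ are real and nonpositive. Rescaling a Jordan basis gives an inner product on $\xi$-space, with norm $|\cdot|$, in which the quadratic form of the Jacobian is at most $\frac a8|\cdot|^2$. On a closed ball of small radius $\varrho$ about $C_*$ it is at most $\frac a4|\cdot|^2$, and also $\|\Lambda+aI\|_2\le a/4$.

Let $\mathcal W$ be the closed set of initial values whose solutions stay in this ball. The constants below do not depend on small $\varrho$. Any two solutions $\xi,\tilde\xi$ starting in $\mathcal W$ satisfy
\begin{equation}\label{eGrowth}
|\xi(t)-\tilde\xi(t)|\le e^{at/4}\,|\xi(0)-\tilde\xi(0)|,\qquad\|Z(t)\|\le c\varrho\,e^{-3at/4}.
\end{equation}
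By (\ref{eYZ}), $Y(t)$ converges uniformly on $\mathcal W$. Its limit $Y_\infty$ is a continuous function of the initial value.

Suppose the two initial values differ only in $Y$, and let $\beta=\|Y(0)-\tilde Y(0)\|$. Then
\[ \tfrac{d}{dt}(Z-\tilde Z)=(Z-\tilde Z)\Lambda(\xi)+\tilde Z\,\big(\Lambda(\xi)-\Lambda(\tilde\xi)\big), \]
and (\ref{eGrowth}) gives
\[ \|Z(t)-\tilde Z(t)\|\le c\varrho\beta\int_0^te^{-3a(t-\tau)/4}e^{-a\tau/2}\,d\tau\le c\varrho\beta\,e^{-at/2}. \]
By (\ref{eYZ}) and (\ref{eGrowth}), the derivative of $Y-\tilde Y$ obeys a bound of the same form. For small $\varrho$, integration yields
\[ \|Y_\infty-\tilde Y_\infty\|\ge(1-c\varrho)\,\beta\ge\beta/2. \]
So on each slice of $\mathcal W$ with $(C_{11},C_{12},Z)$ fixed, the map $Y(0)\mapsto Y_\infty$ has a Lipschitz inverse on its image. Its preimages of null sets are therefore null.

The limit of a solution starting in $\mathcal W$ has $Z=0$, so its range is the graph of $Y_\infty$. If the limit has the eigenvalue $1/2$, then by (\ref{eFix}), $Y_\infty$ is a zero of the polynomial
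\[ \pi(Y)=\det\left[\begin{pmatrix}I\\Y\end{pmatrix}'(B'QB-4aI)\begin{pmatrix}I\\Y\end{pmatrix}\right]. \]
This polynomial is not identically zero. Indeed, the symmetric matrix $B'QB-4aI$ is invertible, so its quadratic form is nondegenerate on the span of any $k$ orthonormal eigenvectors. It remains nondegenerate on all nearby $k$-dimensional subspaces, and some of these are graphs. The zero set of $\pi$ is thus null. The closed set of initial values in $\mathcal W$ with $\pi(Y_\infty)=0$ has null slices, and by Fubini's theorem it is null. This completes the proof.

\begin{thebibliography}{99}

\bibitem{J14} H. Jaeger. Controlling recurrent neural networks by conceptors. Technical Report 31, Jacobs University Bremen, 2014. arXiv:1403.3369. Numbering refers to Revision 4 (2024).

\bibitem{J17} H. Jaeger. Using conceptors to manage neural long-term memories for temporal patterns. \emph{Journal of Machine Learning Research} 18(13):1--43, 2017.

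\bibitem{PGFS} G. Pourcel, M. Goldmann, I. Fischer and M. C. Soriano. Adaptive control of recurrent neural networks using conceptors. arXiv:2405.07236, 2024.

\bibitem{dJ} J. P. de Jong. Controlling recurrent neural networks by diagonal conceptors. Master's thesis, University of Groningen, 2021. arXiv:2107.07968.

\bibitem{YHM} W.-Y. Yan, U. Helmke and J. B. Moore. Global analysis of Oja's flow for neural networks. \emph{IEEE Transactions on Neural Networks} 5(5):674--683, 1994.

\bibitem{LL} D. Lipshutz and R. J. Lipshutz. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170, 2026.

\bibitem{HM} U. Helmke and J. B. Moore. \emph{Optimization and Dynamical Systems}. Springer, 1994.

\bibitem{Lo} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 115--117, 1984.

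\bibitem{HT} S.-Z. Huang and P. Tak\'a\v c. Convergence in gradient-like systems which are asymptotically autonomous and analytic. \emph{Nonlinear Analysis} 46:675--698, 2001.

\bibitem{PP} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{Proceedings of ITCS}, 2017.

\bibitem{PSZ} J. Pr\"uss, G. Simonett and R. Zacher. On convergence of solutions to equilibria for quasilinear parabolic problems. \emph{Journal of Differential Equations} 246:3902--3931, 2009. arXiv:0807.1539.

\bibitem{Shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\end{thebibliography}

\end{document}
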